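\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\ind{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}

\begin{document}
\title{Sharp Bounds on Spurious Differential Abundance\\ in Compositional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robust differential abundance (RDB) test of \cite{wang} treats a majority of components as non-differential when their mean proportions change by a common factor. Components whose absolute abundances have the same joint distribution in two populations need not have this property. This study determines how far from it they can be. Under arbitrary dependence, some normalization keeps all their standardized mean differences within $\pm1$, and the constant $1$ is optimal. If the unchanged components are independent, some normalization leaves at most $(1+o(1))\delta^{-2}\log\delta^{-2}$ of the differences outside $\pm\delta$, as $\delta\to0$. This holds for every dimension, all marginal distributions, and any behavior of the changed components. When the dimension and sequencing depth are large, one changed component suffices to attain the bound. For $d$ components and $m\sim\gamma d$ samples per group, $0<\gamma<1$, we construct deeply sequenced populations, with independent components and a single change, on which the RDB test reports nearly $m/2$ unchanged components. So does every test that reliably detects components separated from the majority at the RDB threshold. A simple test has this power and asymptotically makes no more false discoveries, provided that the unchanged components are independent, only $o(d)$ components change, and a kurtosis condition holds.
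\end{abstract}

\newpage
\section{Introduction}

Microbiome and single-cell experiments record proportions, whereas the scientific question usually concerns absolute abundances. A common response is to compare each component with a set of reference components \citep{mandal,morton,brill}. \cite{wang} gives a version of this approach that needs neither log-ratios nor pseudo-counts. A reference set is defined there as a set of components whose \emph{mean proportions} change by a common factor, and the robust differential abundance (RDB) test searches for it through Welch $t$ tests on renormalized proportions. Under regularity conditions, Theorems 2 and 3 of that paper give family-wise error control and power against standardized differences of order $\sqrt{\log d/m}$, for $d$ components and $m$ samples per group.

The error guarantee concerns mean proportions. Its link to absolute abundance is a remark that the two hypotheses are ``roughly equivalent'' when the reference components do not change \citep[Section 2.2]{wang}. However, the mean of a ratio is not the ratio of the means, so unchanged components need not form a reference set. Can the guarantee be strengthened to cover absolute abundances? If not, how many unchanged components can look differential? This study answers both questions, with sharp constants.

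Specifically, let $S(\delta)$ be the number of unchanged components whose standardized mean difference exceeds $\delta$ in absolute value under the most favorable normalization. Under arbitrary dependence, $S(1)=0$, whereas $S(\delta)$ can be $\lfloor(d-1)/2\rfloor$ for every $\delta<1$. If the unchanged components are independent, the largest possible value of $S(\delta)$, over all dimensions, distributions and sequencing depths, is
$$
(1+o(1))\,\delta^{-2}\log\delta^{-2},\qquad \delta\to0 .
$$
The upper bound needs no moment condition and allows any amount of zero inflation. The changed components may be arbitrarily numerous and may depend on the unchanged ones in any way. Under a Gaussian copula, the bound is multiplied by the largest eigenvalue of the correlation matrix.

The bound also determines what tests can achieve. At the RDB threshold, with $m/d\to\gamma\in(0,1)$, it equals $(1/2+o(1))m$. We construct populations with independent components, one changed component and a large finite depth on which the RDB test reports nearly this many unchanged components in its first iteration. No test that detects well-separated components at the same threshold can avoid these errors, because the data are almost identically distributed in a second model where the reported components really have changed. Conversely, a simple directional test has this power and makes asymptotically no more errors, if the unchanged components are independent, only $o(d)$ components change, and the kurtosis of the proportions is $o(m)$.

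\section{Model and Spurious Differences}

\subsection{Model and Notation}

We use the model of \cite{wang}. In population $k=1,2$, the vector of absolute abundances $A=(A_1,\ldots,A_d)$ is non-negative and has law $\pi_k$, with $A^\ast=\sum_iA_i>0$. Given $A$ and a depth $N^\ast\ge1$, the counts are multinomial with $N^\ast$ trials and probabilities $P=A/A^\ast$. The observed proportions are denoted by $\hat P$. We observe $m$ independent, identically distributed samples from each population. Write
$$
Q_{k,i}=\EE_{\pi_k}(\hat P_i)=\EE_{\pi_k}(P_i),\qquad
\sigma_{k,i}^2=\Var_{\pi_k}(\hat P_i)\ge\Var_{\pi_k}(P_i),
$$
and let $\bar P_{k,i}$ and $\hat\sigma^2_{k,i}$ be the sample mean and variance. In all our constructions the depth is the same constant in every sample.

For a normalization factor $b>0$, define the standardized mean difference and the Welch statistic
$$
z_i(b)=\frac{Q_{1,i}-bQ_{2,i}}{(\sigma_{1,i}^2+b^2\sigma_{2,i}^2)^{1/2}},
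\qquad
\hat t_i(b)=\frac{\sqrt m\,(\bar P_{1,i}-b\bar P_{2,i})}{(\hat\sigma_{1,i}^2+b^2\hat\sigma_{2,i}^2)^{1/2}},
$$
with $0/0=0$ and $\pm x/0=\pm\infty$ for $x>0$. The derivative of $z_i$ has the sign of $-Q_{2,i}\sigma_{1,i}^2-bQ_{1,i}\sigma_{2,i}^2$. Hence $z_i$ is non-increasing in $b$, and so is $\hat t_i$.

After renormalizing on a set $I$, the RDB test uses the statistics $\hat t_i(b)$ with $b=\sum_{l\in I}\bar P_{1,l}/\sum_{l\in I}\bar P_{2,l}$. Its first iteration has $I=[d]=\{1,\ldots,d\}$ and so $b=1$. If the median of the statistics is at least a threshold $M$, all components with statistics below $-T$ are reported, and reports are never withdrawn. The recommended values are $M=\sqrt{2\log d/d}$ and $T=\sqrt{2\log(d/\alpha)}$, for a fixed level $\alpha$.

\subsection{Unchanged Components and Reference Sets}

Throughout, $J\subset[d]$ is a set of \emph{unchanged} components: the vector $A_J=(A_i)_{i\in J}$ has the same law under $\pi_1$ and $\pi_2$. We omit from $J$ any component that vanishes almost surely. Nothing is assumed about the components outside $J$ unless we say so. Our object of study is
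$$
S(\delta)=\min_{b>0}\big|\{i\in J:|z_i(b)|>\delta\}\big|.
$$
The set $J$ is a reference set in the sense of \cite{wang} exactly when $S(0)=0$. A $t$ test with critical value $T$ resolves differences of size $\delta=T/\sqrt m$, so $S(T/\sqrt m)$ counts the spurious differences that are visible to it and that no normalization removes.

\begin{example}
Suppose that $A_i$, $i\in J$, are independent Poisson variables, independent of the other components. Given $\sum_{l\in J}A_l$, the mean of $A_i$ is proportional to $\EE A_i$. Hence $Q_{k,i}$ is proportional to $\EE A_i$ on $J$ in both populations, and $S(0)=0$. Simulations of this kind cannot reveal spurious differences.
\end{example}

\begin{example}
\label{ex:bloom}
Let $d=r+n+1$, $H>0$ and $\beta>1$. Let $B_0,B_1,\ldots,B_r$ be independent Bernoulli variables, with mean $\tau\in(0,1]$ for $B_0$ and mean $p\in(0,1)$ for the others. In both populations there are $r$ \emph{blooming} components $A_i=HB_i$, $1\le i\le r$, and $n$ \emph{stable} components $A_i=1/n$. Only the last component changes:
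$$
A_d=H^2(1-B_0)\ \text{ under }\pi_1,\qquad A_d=\beta-1\ \text{ under }\pi_2 .
$$
Take $\tau=1$ and $H$ large. The change in $A_d$ then divides the mean proportions of the stable components by almost $\beta$. It hardly affects those of the blooming components, which dominate any sample in which they occur. No common factor fits both classes.
\end{example}

To describe dependence within $J$, we use the following condition with a parameter $\lambda\ge1$:
\begin{equation}
\label{eq:dep}
\EE\prod_{i\in J}g_i(A_i)\le\prod_{i\in J}\{\EE g_i(A_i)^\lambda\}^{1/\lambda}
\qquad\text{for all measurable }g_i\ge0 .
\end{equation}
Independence gives $\lambda=1$. By H\"older's inequality, \eqref{eq:dep} holds if $J$ can be divided into $\lambda$ classes, each consisting of mutually independent components. It also holds if each $A_i$ is a function of the $i$th coordinate of a Gaussian vector whose correlation matrix has largest eigenvalue at most $\lambda$ \citep[Theorem 1(i)]{cdp}. This covers zero-inflated Gaussian copulas. It also covers the log-normal simulations of \cite{wang}, where correlations $a^{|i-l|}$ give $\lambda=(1+a)/(1-a)$.

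\subsection{Existing Results}

\cite{brill} define a reference set through the whole distribution of a subcomposition. Their rarefaction test is valid for unchanged components when a reference set is given and receives reads in every sample. The RDB test works instead with mean proportions, as does the normalization of \cite{kumar}. \cite{roche} use simulated and real data to examine how often calls from renormalized proportions agree with absolute changes. \cite{nixon} show that a wrong assumption about scale makes the type I error grow with the sample size. The errors studied here remain even after the best choice of the factor $b$. For covariance estimation from log-ratios of positive data, \cite{cao} show that compositional bias vanishes in high dimensions under sparsity. We know of no earlier bound on $S(\delta)$.

Mathematically, the closest result is the lemma of \cite{chang}, also known as the level-one inequality. It says that conditioning independent fair signs on an event of probability $\varepsilon$ shifts at most $2\delta^{-2}\log(1/\varepsilon)$ of their means by more than $\delta$. We borrow the entropy method that \cite{imr} use to prove it, and the event that no bloom occurs in Example~\ref{ex:bloom} plays the role of a subcube. In our problem the variables are unbounded, the event is replaced by an arbitrary weight $1/A^\ast$, and no parameter like $\varepsilon$ is given. Standardizing by the variances is what makes a universal bound possible.

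\section{Limits of Reference-based Tests}

\subsection{Infinite Sample Size}

We begin with the population quantities, and first allow any dependence.

\begin{theorem}
\label{thm:one}
For all populations and depths, $S(1)=0$. For every $\delta\in(0,1)$ and $d\ge3$, there are populations with $J=[d-1]$ such that $S(\delta)\ge\lfloor(d-1)/2\rfloor$ at all sufficiently large depths.
\end{theorem}

A standardized difference of $1$ corresponds to a $t$ statistic of about $\sqrt m$. Without a restriction on dependence, spurious differences can thus be far larger than the RDB threshold, and they can affect half of the components. The next theorem, our main result, shows how independence limits them. Write
$$
\Psi(\delta)=\delta^{-2}\log\delta^{-2}.
$$

\begin{theorem}
\label{thm:main}
For every $\eta\in(0,1)$ there is $\delta_0>0$, depending only on $\eta$, such that the following hold for $0<\delta\le\delta_0$.
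\begin{enumerate}[label=(\alph*)]
\item If \eqref{eq:dep} holds, then for every dimension and depth,
$$
S(\delta)\le(1+\eta)\lambda\Psi(\delta).
$$
\item For all integers $\lambda\ge1$ and $d\ge3$, there are populations satisfying \eqref{eq:dep}, with $J=[d-1]$ and with $A_d$ constant in each population, such that at all sufficiently large depths
$$
S(\delta)\ge\min\big\{(1-\eta)\lambda\Psi(\delta),\ \lfloor(d-1)/2\rfloor\big\}.
$$
\end{enumerate}
\end{theorem}

For $\lambda=1$, part (b) uses independent components and an additive shift in one of them. The worst case is therefore already reached by the kind of change considered in the power analysis of \cite{wang}. More changed components, or interactions between changed and unchanged components, do not increase the leading constant.

Theorem~\ref{thm:main} also identifies a critical sample size. Let $\lambda=1$, $d-|J|=o(d)$ and $m/d\to\gamma\in(0,\infty)$. At the RDB resolution,
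\begin{equation}
\label{eq:half}
\delta=\sqrt{2\log(d/\alpha)/m}\qquad\text{and}\qquad\Psi(\delta)=(1/2+o(1))\,m .
\end{equation}
If $\gamma<1$, then for large $d$ more than $d/2$ unchanged components always form a reference set up to this resolution. If $\gamma>1$, this can fail. In this sense, the majority on which the reference-based hypothesis rests is guaranteed only while there are fewer samples per group than components.

\subsection{Finite Sample Size}
\label{sc:finite}

In this section $d\to\infty$, and the populations, $m$ and the critical value $T$ may depend on $d$. We assume
$$
T\to\infty\qquad\text{and}\qquad\delta:=T/\sqrt m\to0 .
$$
Let $\kappa\ge1$ bound the kurtosis, so that $\EE_{\pi_k}(\hat P_i-Q_{k,i})^4\le\kappa\sigma_{k,i}^4$ for all $k$ and $i$.

A test that reports nothing makes no errors, so we need a power requirement. For $\rho>1/2$, call component $i$ \emph{$(\delta,\rho)$-separated} if there is a $b$ for which $z_i(b)<-\delta$ while at least $\rho d$ components have $z_l(b)>\delta$, or if the same holds with signs reversed. Such a component belongs to no reference set of size above $d/2$.

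The sample analogue is the following \emph{directional test}. Put $i$ in $\hat I_1$ if there is a $b$ for which $\hat t_i(b)<-T$ while more than $d/2$ components have $\hat t_l(b)>T$, or if the same holds with signs reversed. This is the one-sided step of the RDB test with median threshold $T$, applied to all normalizations. Searching over a nuisance ratio under a majority rule is familiar from inference with invalid instruments \citep{guo}.

\begin{theorem}
\label{thm:upper}
Suppose that $\kappa=o(m)$, and fix $\eta\in(0,1)$ and $\rho\in(1/2,1)$.
\begin{enumerate}[label=(\alph*)]
\item Each $((1+\eta)\delta,\rho)$-separated component belongs to $\hat I_1$ with probability $1-o(1)$, uniformly over such components.
\item If \eqref{eq:dep} holds and $|J|-\lambda\Psi(\delta)\ge\rho d$, then
$$
|\hat I_1\cap J|\le\lambda\Psi(\delta)+o_P(d).
$$
If in addition $\log d=o\{\min(T^2,m/\kappa)\}$, then $|\hat I_1\cap J|\le(1+o(1))\lambda\Psi(\delta)$ with probability tending to one.
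\end{enumerate}
\end{theorem}

The next theorem gives the matching lower bound for independent components. It applies to all tests, whether or not they are built from $t$ statistics.

\begin{theorem}
\label{thm:lower}
Fix $\eta\in(0,1/2)$ and $\rho\in(1/2,1)$. Let $r=\lfloor(1-\eta)\Psi(\delta)\rfloor$ and suppose that $d-r-1\ge\rho d$. For each large $d$ and every sufficiently large depth, there are populations $\pi_1,\pi_2,\pi_2'$, each with independent components and with $\kappa=O(m/T^2)$, that have the following properties.
\begin{enumerate}[label=(\alph*)]
\item The populations $\pi_1$ and $\pi_2$ differ only in component $d$. The population $\pi_2'$ is obtained from $\pi_2$ by multiplying $A_1,\ldots,A_r$ by $20/\eta$. For the pair $(\pi_1,\pi_2')$, these $r$ components are $((1+\eta/4)\delta,\rho)$-separated.
\item Suppose that a test reports each of these $r$ components with probability $1-o(1)$, uniformly, under $(\pi_1,\pi_2')$. Then it reports at least $(1-o_P(1))r$ unchanged components under $(\pi_1,\pi_2)$.
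\item Under $(\pi_1,\pi_2)$, the RDB test with critical value $T$ and any median threshold $0<M\le T$ reports at least $(1-o_P(1))r$ unchanged components in its first iteration.
\end{enumerate}
\end{theorem}

Consider the setting of \eqref{eq:half} with $\gamma<1$. Among tests with the power in Theorem~\ref{thm:upper}(a), the two theorems show that the best worst-case number of false discoveries about absolute abundance is $(1/2+o(1))m$. Errors appear long before $m$ is comparable to $d$. Whenever $\log d\ll m\le d/2$, Theorem~\ref{thm:lower}(c) gives populations on which the RDB test, with its recommended parameters, reports a diverging number of unchanged components.

This does not contradict Theorem 2 of \cite{wang}. In our construction the stable components form an exact majority reference set, and the blooming components are true alternatives for the reference-based hypothesis. What Theorem~\ref{thm:lower} rules out is an extension of that guarantee to absolute abundances at the same power.

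\section{Extensions}

\subsection{Components with Fewer Zeros}

The extremal components in Theorem~\ref{thm:main} are absent from most samples. A component with coefficient of variation at most $v$ is present with probability at least $1/(1+v^2)$, so a bound on $v$ limits this behavior.

\begin{theorem}
\label{thm:cv}
There are universal constants $c,C,\delta_0>0$ such that the following holds for $0<\delta\le\delta_0$ and $1\le v\le1/\delta$. Suppose that in both populations the variables $A_i$, $i\in J$, are independent of each other and of the remaining components, and that $\sd(A_i)\le v\,\EE A_i<\infty$ for $i\in J$. Then
$$
S(\delta)\le C\{v/\delta+v^2\log(1/\delta)\}.
$$
For a suitable dimension and depth, there are such populations with a single changed component and $S(\delta)\ge c\{v/\delta+v^2\log(1/\delta)\}$.
\end{theorem}

At the RDB resolution and for bounded $v$, the worst case is thus of order $\sqrt{m/\log d}$. It rises to the order $\Psi(\delta)$ as $v$ increases to $1/\delta$.

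\subsection{Rank Statistics}

\cite{wang} suggests that the $t$ test could be replaced by the Mann--Whitney test. For independent $P$ and $P'$ drawn from the two populations, the target of that test after normalization is
$$
a_i(b)=\PP(P_i>bP_i')+\tfrac12\PP(P_i=bP_i').
$$
No analogue of Theorem~\ref{thm:main}(a) holds for this quantity.

\begin{proposition}
\label{prop:rank}
For every $d\ge3$ there are populations with independent, strictly positive components and $J=[d-1]$ such that, for every $b>0$, at least $\lfloor(d-1)/2\rfloor$ components in $J$ satisfy $|a_i(b)-1/2|>0.14$.
\end{proposition}

\section{Concluding Remarks}

This study gives a precise meaning to the rough equivalence between the reference-based and absolute hypotheses. For independent unchanged components, the two disagree at resolution $\delta$ on at most about $\Psi(\delta)$ of them, and this number can be attained.

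The results have limitations. The sharp constant is asymptotic, and our proof does not give a useful value of $\delta_0$. The extremal examples use very large blooms and deep sequencing, and we do not claim that they are typical of real data. The upper bound on false discoveries is proved for the directional test; for the RDB test we prove only the lower bound. It would be interesting to find the exact worst case of $S(\delta)$ at a fixed $\delta$, and to determine how it decreases when the depth is limited.

\appendix
\section{Proofs}

This appendix contains the proofs of the main results, followed by three technical lemmas. We write $\|\cdot\|$ for the $L^2$ norm of a random variable.

\subsection{Preliminaries}

\emph{A coupling.} Since $A_J$ has the same law in both populations, we can define $A_J$ and positive variables $W_1,W_2$ on one probability space so that $(A_J,W_k)$ has the law of $(A_J,1/A^\ast)$ under $\pi_k$. For $i\in J$, the bounded variable $A_iW_k$ has mean $Q_{k,i}$ and variance at most $\sigma_{k,i}^2$.

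\emph{A criterion for lower bounds.} Suppose that for some $b_0$, at least $t$ components of $J$ have $z_i(b_0)>\delta$ and at least $t$ have $z_i(b_0)<-\delta$. By monotonicity, the first class exceeds the threshold for all $b\le b_0$ and the second does so for all $b\ge b_0$. Hence $S(\delta)\ge t$.

\emph{The limit of Example~\ref{ex:bloom}.} Put $Z=\sum_{i=1}^rB_i$, $Y_i=B_i/\max(Z,1)$, $\theta=\PP(Z=0)=(1-p)^r$ and $\zeta=\EE Y_1/\sd(Y_1)$. As $H\to\infty$, the proportions converge almost surely to
\begin{equation}
\label{eq:limit}
\begin{array}{c|ccc}
&\text{blooming}&\text{stable}&\text{component }d\\ \hline
\pi_1&B_0Y_i&B_0\ind\{Z=0\}/n&1-B_0\\
\pi_2&Y_i&\ind\{Z=0\}/(n\beta)&(1-1/\beta)\ind\{Z=0\}.
\end{array}
\end{equation}
As $H$ and the depth both tend to infinity, the moments of $\hat P$ converge to those of \eqref{eq:limit}. Strict inequalities for $z_i(b)$ or the kurtosis, derived from \eqref{eq:limit}, therefore hold whenever $H$ and the depth are large enough.

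If $\tau=1$, the limiting value of $z_i(\sqrt\beta)$ is $-c_\beta\zeta$ for blooming components and $c_\beta\{\theta/(1-\theta)\}^{1/2}$ for stable ones. Here $c_\beta=(\sqrt\beta-1)/\sqrt{\beta+1}$, which tends to $1$ as $\beta\to\infty$. These values do not change if a blooming component is cut into several equal parts. Thus, if the blooming components are cut into $t\le n$ parts in total, then
\begin{equation}
\label{eq:criterion}
\delta^2<\min\{\zeta^2,\theta/(1-\theta)\}\quad\Longrightarrow\quad S(\delta)\ge t
\end{equation}
for suitable $\beta$ and $H$ and all large depths.

\emph{A lower tail bound.} For independent non-negative variables $\xi_j$ and $t>0$, \cite{maurer} shows that
\begin{equation}
\label{eq:maurer}
\PP\Big\{\sum_j(\EE\xi_j-\xi_j)\ge t\Big\}\le\exp\Big(-\frac{t^2}{2\sum_j\EE\xi_j^2}\Big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:one}}

For $i\in J$, the set $\{b>0:|z_i(b)|\le1\}$ is an interval, closed in $(0,\infty)$, that contains $Q_{1,i}/Q_{2,i}$. Finitely many intervals have a common point if every two of them meet. If two of ours are disjoint, then a point $b$ between them satisfies $z_i(b)>1$ and $z_l(b)<-1$ for some $i,l\in J$.

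Let $X=A_iW_1$, $X'=bA_iW_2$, $Y=A_lW_1$ and $Y'=bA_lW_2$, with means $x,x',y,y'$. Then
$$
x-x'>(\Var X+\Var X')^{1/2},\qquad y'-y>(\Var Y+\Var Y')^{1/2}.
$$
On the other hand, $XY'=X'Y$ and $y(x-x')+x'(y'-y)\ge0$. Therefore
\begin{align*}
(x-x')(y'-y)&\le xy'-x'y=\Cov(X',Y)-\Cov(X,Y')\\
&\le(\Var X+\Var X')^{1/2}(\Var Y+\Var Y')^{1/2},
\end{align*}
a contradiction. Hence $S(1)=0$.

For the second claim, take $r=1$ and $p=1/2$, so that $\zeta^2=\theta/(1-\theta)=1$. Apply \eqref{eq:criterion} with $t=\lfloor(d-1)/2\rfloor$ and $n=d-1-t$.

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Part (a).} Multiplying $W_1$ and $W_2$ by positive constants amounts to choosing $b$. It is thus enough to choose these constants, discard few indices $i\in J$, and show for the remaining ones that
\begin{equation}
\label{eq:goal}
|\EE X_1-\EE X_2|\le\delta\,(\Var X_1+\Var X_2)^{1/2},\qquad X_k=A_iW_k .
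\end{equation}
Fix $a\in(0,1/2)$, and set $K=a^{-3}$ and $\varepsilon=\delta^2/(\log\delta^{-2})^{1/2}$. As $\delta\to0$,
$$
\sqrt\varepsilon=o(\delta),\qquad 1/\varepsilon=o\{\Psi(\delta)\},\qquad\log(1/\varepsilon)=(1+o(1))\log\delta^{-2}.
$$
Below, the constants $C$ and the $o(1)$ terms may depend on $a$, but not on the populations, $d$ or $\lambda$.

Let $w_k^-$ and $w_k^+$ be $\varepsilon$- and $(1-\varepsilon)$-quantiles of $W_k$. Put $U_k=\min(W_k,w_k^+)$, rescale $W_k$ so that $\EE U_k=1$, and let $V=\EE U_1^2+\EE U_2^2$. We distinguish two cases.

\medskip
\emph{Case 1: $V\ge K$.} Since $U_k$ equals its maximum with probability at least $\varepsilon$, the variable $f=(U_1^2+U_2^2)/V$ has mean one and is at most $1/\varepsilon$. For a given $i$, write
$$
u_k=\EE(U_k\mid A_i),\qquad g=\EE(U_1^2+U_2^2\mid A_i),\qquad F_i=\{g<aV\}.
$$
The function $h(x)=x\log x-x+1$ is non-negative, and it decreases on $[0,1]$. Lemma~\ref{lm:entropy} therefore gives $\sum_i\PP(F_i)\le\lambda\log(1/\varepsilon)/h(a)$. Discard $i$ if $\PP(F_i)>(1-a)\delta^2$ or if $\Var u_1+\Var u_2>\varepsilon V$. By the variance bound in the same lemma, the number discarded is at most
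\begin{equation}
\label{eq:count}
\frac{\lambda\log(1/\varepsilon)}{h(a)(1-a)\delta^2}+\frac\lambda\varepsilon
=\frac{(1+o(1))\,\lambda\Psi(\delta)}{h(a)(1-a)} .
\end{equation}

Consider a remaining index, and let $\nu^2=\EE X_1^2+\EE X_2^2$. Since $U_k\le W_k$, with equality outside an event of probability at most $\varepsilon$,
$$
\EE(A_i^2g)\le\nu^2,\qquad 0\le\EE X_k-\EE(A_iu_k)\le\sqrt\varepsilon\,\nu .
$$
We have $g\ge u_1^2+u_2^2\ge(u_1-u_2)^2$ everywhere, and $g\ge aV$ outside $F_i$. Also, $\EE u_1=\EE u_2=1$. The Cauchy--Schwarz inequality now yields
\begin{align*}
[\EE\{A_i(u_1-u_2)\}]^2&\le\nu^2\,\EE\frac{(u_1-u_2)^2}{g}\le\nu^2\Big\{\PP(F_i)+\frac{2\varepsilon}{a}\Big\},\\
\sum_{k=1}^2\{\EE(A_iu_k)\}^2&\le\nu^2\,\EE\frac{u_1^2+u_2^2}{g}\le\nu^2\Big\{\PP(F_i)+\frac{2+\varepsilon V}{aV}\Big\}.
\end{align*}
The first line gives $(\EE X_1-\EE X_2)^2\le(1-a+o(1))\delta^2\nu^2$. The second gives $\Var X_1+\Var X_2\ge(1-2a^2-o(1))\nu^2$. As $2a^2<a$, inequality \eqref{eq:goal} holds for small $\delta$.

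\medskip
\emph{Case 2: $V<K$.} Now $\Var X_k$ may be much smaller than $\EE X_k^2$, and a different argument is needed. Replace $U_k$ by $\max(U_k,w_k^-)$, so that $U_k$ is $W_k$ clipped to $[w_k^-,w_k^+]$. This neither decreases its mean nor increases its variance. After rescaling $W_k$ again, we thus have $\EE U_k=1$ and $\EE U_k^2\le K$.

Let $\omega_k$ be the larger of $1/2$ and a median of $W_k$. Markov's inequality and the Paley--Zygmund inequality, applied to $U_k$, show that
$$
\omega_k\in[1/2,2]\cap[w_k^-,w_k^+],\qquad
\min\{\PP(W_k\ge\omega_k),\PP(W_k\le\omega_k)\}\ge\frac1{4K}.
$$
Let $G_i$ be the event, determined by $A_i$, on which the four conditional probabilities $\PP(W_k\ge\omega_k\mid A_i)$ and $\PP(W_k\le\omega_k\mid A_i)$, $k=1,2$, are all at least $1/(8K)$. Chebyshev's inequality and Lemma~\ref{lm:entropy} give $\sum_i\PP(G_i^c)\le C\lambda$.

Next, put $f^{(k)}=(U_k-\omega_k)^2/\EE(U_k-\omega_k)^2$, or $f^{(k)}=1$ if the denominator is zero. Because $U_k$ takes each of its two extreme values with probability at least $\varepsilon$, we have $f^{(k)}\le1/\varepsilon$, and so $\Var f^{(k)}\le1/\varepsilon$. By Lemma~\ref{lm:entropy}, after discarding at most $C\lambda/\varepsilon=o\{\lambda\Psi(\delta)\}$ indices, we may assume for $k=1,2$ that
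\begin{equation}
\label{eq:good}
\PP(G_i^c)\le\varepsilon,\qquad
\Var\{\EE(U_k\mid A_i)\}\le\varepsilon\Var U_k,\qquad
\Var\{\EE(f^{(k)}\mid A_i)\}\le\tfrac14 .
\end{equation}
We claim that $\mu=\EE(A_i\mid G_i)$, which does not depend on $k$, satisfies
\begin{equation}
\label{eq:claim}
|\EE X_k-\mu|\le C\sqrt\varepsilon\,\sd(X_k),\qquad k=1,2 .
\end{equation}
This implies \eqref{eq:goal} for small $\delta$. To prove the claim, drop the indices $i$ and $k$, and write $x=\EE X$, $s=\sd(X)$ and $u=\EE(U\mid A)$.

First, $|X-x|\ge|A\omega-x|$ on each of the events $\{A\omega\ge x,W\ge\omega\}$ and $\{A\omega<x,W\le\omega\}$. Conditioning on $A$, and then using the triangle inequality, we obtain
\begin{equation}
\label{eq:b1}
\|(A\omega-x)\ind_G\|\le\sqrt{8K}\,s,\qquad\|A(W-\omega)\ind_G\|\le Cs .
\end{equation}
In particular, $\mu$ is finite.

Second, we show that
\begin{equation}
\label{eq:b2}
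x\,\|U-\omega\|\le Cs .
\end{equation}
This is immediate if $x\le16\sqrt K\,s$, because $\|U-\omega\|\le\sqrt K+2$. Otherwise, by \eqref{eq:b1} and Markov's inequality, the event $G'=G\cap\{A\omega\ge x/2\}$ has probability at least $7/8-\varepsilon\ge3/4$. The last bound in \eqref{eq:good} and the Cauchy--Schwarz inequality then give $\EE(f\ind_{G'})\ge3/4-1/4=1/2$. On $G'$ we have $A\ge x/4$. Moreover, $U$ always lies between $W$ and $\omega$. Hence
$$
\tfrac12(x/4)^2\|U-\omega\|^2\le\|A(W-\omega)\ind_G\|^2,
$$
and \eqref{eq:b2} follows from \eqref{eq:b1}.

Finally, consider the identity
\begin{align*}
\PP(G)(x-\mu)={}&\EE\{(X-x)\ind_{G^c}\}+\EE\{A(W-U)\ind_G\}\\
&+\omega^{-1}\EE\{(A\omega-x)(u-1)\ind_G\}+\omega^{-1}x\,\EE\{(u-1)\ind_G\}.
\end{align*}
Each of the four terms is at most $C\sqrt\varepsilon\,s$ in absolute value. For the first, use $\PP(G^c)\le\varepsilon$. For the second, use \eqref{eq:b1} together with $|W-U|\le|W-\omega|\ind\{W\ne U\}$ and $\PP(W\ne U)\le2\varepsilon$. For the last two, note that \eqref{eq:good} gives
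$$
\|u-1\|\le\sqrt\varepsilon\,\sd(U)\le\sqrt\varepsilon\,\min\{\sqrt K,\|U-\omega\|\},
$$
and apply \eqref{eq:b1} and \eqref{eq:b2}, respectively. This proves \eqref{eq:claim}.

\medskip
In both cases, $S(\delta)$ is at most \eqref{eq:count} for small $\delta$. Since $h(a)(1-a)\to1$ as $a\to0$, part (a) follows.

\medskip
\emph{Part (b).} Let $r^\ast=\lceil(1-\eta)\Psi(\delta)\rceil$, $t=\min\{\lambda r^\ast,\lfloor(d-1)/2\rfloor\}$ and $r=\lceil t/\lambda\rceil\le r^\ast$. In Example~\ref{ex:bloom}, take $\tau=1$ and $n=d-1-t\ge t$. Cut each blooming component into at most $\lambda$ equal parts, so that there are $t$ parts in all. Placing the parts of each bloom in different classes shows that \eqref{eq:dep} holds.

Take $p=(1-\eta/2)(\log r)/r$. As $r\to\infty$, we have $\theta=r^{-1+\eta/2+o(1)}\gg p$, and Lemma~\ref{lm:bloom} gives $\zeta^2\ge(1-o(1))p$. So there is $r_0\ge3$, depending only on $\eta$, such that for $r\ge r_0$,
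$$
\min(\zeta^2,\theta)\ge\Big(1-\frac{2\eta}3\Big)\frac{\log r}{r}\ge\Big(1-\frac{2\eta}3\Big)\frac{\log r^\ast}{r^\ast}>\delta^2 ,
$$
where the last inequality holds for small $\delta$. If $r<r_0$, take $p=1/2$ instead. Then $\min(\zeta^2,\theta)$ is bounded below by a positive number depending only on $\eta$. In either case \eqref{eq:criterion} gives $S(\delta)\ge t$ for small $\delta$.

\subsection{Proof of Theorem~\ref{thm:upper}}

\emph{Part (a).} Let $b$ witness the separation of $i$, and apply Lemma~\ref{lm:t} with $a=\eta/4$. The exceptional events of each component have probability $o(1)$, uniformly. By Markov's inequality, with probability $1-o(1)$ they occur for fewer than $(\rho-1/2)d$ components and do not occur for $i$. In that case the same $b$ witnesses $i\in\hat I_1$.

\emph{Part (b).} Let $a\to0$ so slowly that $a^2\min(T^2,m/\kappa)\to\infty$. Let $R$ be the number of components for which the first exceptional event of Lemma~\ref{lm:t} occurs. Then $\EE R=o(d)$. Under the additional assumption, we may also require $a^2\min(T^2,m/\kappa)/\log d\to\infty$, and then $\EE R=o(1)$.

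Let $b_0$ attain $S\{(1-3a)\delta\}$, and put $I=\{i\in J:|\hat t_i(b_0)|\le T\}$. By Theorem~\ref{thm:main}(a) and Lemma~\ref{lm:t},
$$
|J\setminus I|\le(1+o(1))\lambda\Psi(\delta)+R .
$$
Since $\lambda\Psi(\delta)\le|J|-\rho d\le d$, we have $|I|>d/2$ with probability tending to one. On this event, suppose that more than $d/2$ components have $\hat t_l(b)>T$. One of them is in $I$, so monotonicity forces $b<b_0$. Then $\hat t_i(b)\ge\hat t_i(b_0)\ge-T$ for every $i\in I$. The case of reversed signs is symmetric. Hence $\hat I_1\cap I=\emptyset$, which proves both claims.

\subsection{Proof of Theorem~\ref{thm:lower}}

Use Example~\ref{ex:bloom} with
$$
n=d-r-1,\qquad\tau=\eta/10,\qquad\beta=2/\tau,\qquad p=(1-\tau)(\log r)/r .
$$
Define $\pi_2'$ like $\pi_2$, but with blooming components $\beta HB_i$. As $H\to\infty$, the proportions under $\pi_2$ and $\pi_2'$ have the same limit \eqref{eq:limit}. Note that $r\to\infty$, that $(\log r)/r=(1+o(1))\delta^2/(1-\eta)$, and that $\theta=r^{-1+\tau+o(1)}\gg\delta^2$.

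In the limit \eqref{eq:limit}, Lemma~\ref{lm:bloom} shows that a blooming component satisfies, for large $d$,
$$
-z_i(1)\ge\frac{(1-\tau)\,\EE Y_1}{\{(1+\tau)\EE Y_1^2\}^{1/2}}
\ge(1-o(1))\frac{(1-\tau)^2}{\sqrt{1-\eta}}\,\delta>(1+\eta/4)\delta .
$$
The last step uses $(1-\eta/5)(1+\eta/2)>1+\eta/4$. A stable component satisfies
$$
z_i(1)\ge\frac{\tau\theta/2}{(\tau\theta+\tau^2\theta/4)^{1/2}}\ge\sqrt{\tau\theta/5}\gg\delta .
$$

A non-negative variable $X$ with $\PP(X>0)\le1/2$ has $\Var X\ge\EE X^2/2$, and so has kurtosis at most $64\,\EE X^4/(\EE X^2)^2$. This applies to every entry of \eqref{eq:limit} except $1-B_0$, whose kurtosis is a constant. By Lemma~\ref{lm:bloom}, all the kurtoses are therefore $O(1/p+1/\theta)=O(m/T^2)$. These conclusions persist for large $H$ and depth, for both pairs of populations. This proves (a).

Now fix such a depth. The data take finitely many values, and multinomial probabilities are bounded continuous functions of $P$. The total variation distance between the laws of the data under $(\pi_1,\pi_2)$ and $(\pi_1,\pi_2')$ thus tends to zero as $H\to\infty$. Choose $H$ so large that it is at most $1/d$. Under $(\pi_1,\pi_2)$, a test as in (b) then misses $o(r)$ blooming components in expectation. These components are unchanged, so Markov's inequality proves (b).

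For (c), apply Lemma~\ref{lm:t} with $a=\eta/16$ and $b=1$. A fraction $1-o_P(1)$ of the stable components have $\hat t_i(1)>T$. Since $n\ge\rho d$, the median statistic exceeds $T\ge M$ with probability tending to one. The first iteration of the RDB test then reports every component with $\hat t_i(1)<-T$. By the same lemma, these include a fraction $1-o_P(1)$ of the blooming components.

\subsection{Proof of Theorem~\ref{thm:cv}}

\emph{Upper bound.} Label $J$ so that the means $\mu_i=\EE A_i$ are non-increasing, and set $K=\lceil8v/\delta+32v^2\log(4/\delta)\rceil$. We show that $S(\delta)\le K$, and may assume that $|J|>K$. Let $G=\{\sum_{l\le K}A_l/\mu_l\ge K/2\}$. By \eqref{eq:maurer},
$$
\PP(G^c)\le\exp\{-K/(16v^2)\}\le\delta^2/16 .
$$
Fix $i\in J$ with $i>K$, and fix a population $k$. Let $\mathcal F$ be generated by the components other than $i$, and put $D=A^\ast-A_i$. On $G$ we have $D\ge K\mu_i/2$ and $1/A^\ast=(1-P_i)/D$. Since $A_i$ is independent of $\mathcal F$, on $G$
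$$
\big|\EE(P_i-\mu_i/A^\ast\mid\mathcal F)\big|
=\frac{|\Cov(A_i,P_i\mid\mathcal F)|}{D}\le\frac{2v}K\,\sd(P_i\mid\mathcal F).
$$
Let $c_k=\EE_{\pi_k}(1/A^\ast\mid G)$, which is positive and finite. Because $\PP(G)\ge1/2$,
$$
|\EE(P_i\mid G)-\mu_ic_k|\le\sqrt2\,(2v/K)\,\sigma_{k,i},\qquad
|Q_{k,i}-\EE(P_i\mid G)|\le\sqrt{2\PP(G^c)}\,\sigma_{k,i}.
$$
Thus $|Q_{k,i}-\mu_ic_k|\le\delta\sigma_{k,i}/\sqrt2$, and so $|z_i(c_1/c_2)|\le\delta$.

\emph{Lower bound.} We use Example~\ref{ex:bloom} twice, with $\tau=1$ and $n=r$. The coefficient of variation of a blooming component is at most $v$ when $p\ge1/(1+v^2)$.

First take $p=\max\{1/(1+v^2),4\delta^2\}\le1/2$ and $r=\lfloor\log(1/\delta)/(2p)\rfloor$. Then $\theta\ge e^{-2rp}\ge\delta$. As $\delta\to0$ we have $rp\to\infty$, so Lemma~\ref{lm:bloom} gives $\zeta^2\ge p/2>\delta^2$ for small $\delta$. By \eqref{eq:criterion}, $S(\delta)\ge r$, which is of order $v^2\log(1/\delta)$.

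Next take $p=1/(1+v^2)$, $r=\lfloor1/(60\delta\sqrt p)\rfloor$ and $\ell=rp$. Here $r$ is of order $v/\delta$. If $\ell<1$, then $r<2v^2$ and the first construction suffices. Otherwise set $H=1/\ell$, and let the depth and then $\beta$ tend to infinity. Under $\pi_1$ we have $P_i=A_iW$ with $W=1/(1+Z/\ell)\le1$, and under $\pi_2$ we have $\beta P_i\to A_i$. Put $b=w\beta$ for some $w\in(0,1]$. Then $r(Q_{1,i}-bQ_{2,i})$ tends to $\EE W-w$ for stable components, and to $\EE(W\mid B_1=1)-w$ for blooming ones. In both cases, $r$ times the denominator of $z_i(b)$ has a limit at most $\sqrt{2/p}$. With $Z'=Z-B_1$, Jensen's inequality gives
$$
\EE W-\EE(W\mid B_1=1)\ge\frac{1-p}{\ell}\,\EE\Big(1+\frac{Z'+1}{\ell}\Big)^{-2}\ge\frac1{18\ell}.
$$
Choose $w$ midway between these two expectations. The limits of $z_i(b)$ in the two classes then have opposite signs, and absolute values at least $1/(36\sqrt2\,r\sqrt p)>\delta$. Hence $S(\delta)\ge r$.

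\subsection{Proof of Proposition~\ref{prop:rank}}

Let $\lfloor(d-1)/2\rfloor$ of the unchanged components equal $1$, and let the others be independent with $\log A_i$ uniform on $[0,3]$. Under $\pi_2$, let $A_d=H$. Under $\pi_1$, let $A_d=He^{-\xi}$, where $\xi$ is independent of the rest and equals $0$ or $3$ with probabilities $2/3$ and $1/3$. As $H\to\infty$, $\log(P_i/P_i')$ converges to $\xi+\log(A_i/A_i')$. At $b=e^{0.1}$, the limit of $a_i(b)$ is $1/3$ in the first class and
$$
\frac23\cdot\frac{2.9^2}{18}+\frac13\Big(1-\frac{0.1^2}{18}\Big)>0.644
$$
in the second. Since $a_i$ is non-increasing in $b$, the claim holds for large $H$.

\subsection{Technical Lemmas}

The first lemma is a known duality between \eqref{eq:dep} and subadditivity of entropy \citep{cce}. We include its short proof.

\begin{lemma}
\label{lm:entropy}
Assume \eqref{eq:dep}. Let $f$ be a bounded random variable on the same probability space as $A_J$, and put $f_i=\EE(f\mid A_i)$. Then $\sum_{i\in J}\Var f_i\le\lambda\Var f$. If also $f\ge0$ and $\EE f=1$, then
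$$
\sum_{i\in J}\EE h(f_i)\le\lambda\,\EE(f\log f),\qquad h(x)=x\log x-x+1 .
$$
\end{lemma}

\begin{proof}
Suppose that $f\ge0$ and $\EE f=1$, and let $g=\prod_if_i^{1/\lambda}$. By \eqref{eq:dep}, $\EE g\le1$. Also, $g>0$ almost surely on $\{f>0\}$. Jensen's inequality gives $\EE\{f\log(g/f)\}\le\log\EE g\le0$. Since $\EE(f\log f_i)=\EE h(f_i)$, this is the entropy bound. For the variance bound, apply it to $1+t(f-\EE f)$, divide by $t^2/2$, and let $t\to0$.
\end{proof}

\begin{lemma}
\label{lm:bloom}
With the notation of \eqref{eq:limit} and $\ell=rp$,
$$
\zeta^2\ge\frac{(\EE Y_1)^2}{\EE Y_1^2}\ge\frac{p(1-\theta)^2}{1+3/\ell},
\qquad
\frac{\EE Y_1^4}{(\EE Y_1^2)^2}\le\frac{24}{p(1-\theta)^4}.
$$
\end{lemma}

\begin{proof}
By symmetry, $\EE Y_1^q=\EE(Z^{1-q}\ind\{Z\ge1\})/r$ for integers $q\ge1$. In particular, $\EE Y_1=(1-\theta)/r$. Shifting the index in the binomial sum shows that $\EE\{(Z+1)\cdots(Z+q)\}^{-1}\le\ell^{-q}$. For $z\ge1$,
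$$
\frac1z\le\frac1{z+1}+\frac3{(z+1)(z+2)},\qquad\frac1{z^3}\le\frac{24}{(z+1)(z+2)(z+3)}.
$$
Hence $\EE Y_1^2\le(1+3/\ell)/(r\ell)$ and $\EE Y_1^4\le24/(r\ell^3)$. Finally, $\PP(Y_1>0)=p$ implies $\EE Y_1^2\ge(\EE Y_1)^2/p=(1-\theta)^2/(r\ell)$. Both claims follow.
\end{proof}

\begin{lemma}
\label{lm:t}
Let $0<a<1/3$, $m\ge1+1/a$ and $\delta=T/\sqrt m\le1$, and fix a component $i$. Outside an event of probability at most $8e^{-a^2T^2/98}+2e^{-a^2m/(2\kappa)}$, for all $b>0$,
$$
|z_i(b)|\le(1-3a)\delta\quad\Longrightarrow\quad|\hat t_i(b)|\le T .
$$
Outside a further event of probability at most $2\kappa/(a^2m)$, for all $b>0$ and either sign,
$$
\pm z_i(b)\ge(1+4a)\delta\quad\Longrightarrow\quad\pm\hat t_i(b)>T .
$$
\end{lemma}

\begin{proof}
If both variances vanish, then $\hat t_i=\sqrt m\,z_i$ and there is nothing to prove. Otherwise fix a population with $\sigma=\sigma_{k,i}>0$. Let $\xi_1,\ldots,\xi_m$ be its observed proportions of component $i$, minus $Q_{k,i}$. Put $\Sigma=\sum_j\xi_j$ and $\Xi=\sum_j\xi_j^2$. We use the self-normalized bound
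$$
\PP\{|\Sigma|>x(\sqrt\Xi+4\sigma\sqrt m)\}\le4e^{-x^2/2},
$$
which follows from a standard symmetrization \citep[see][]{jsw}. Indeed, we may assume that $x\ge1$. An independent copy of the sample satisfies $\max(|\Sigma'|,\sqrt{\Xi'})\le2\sigma\sqrt m$ with probability at least $1/2$. Together with the displayed event, this implies $|\sum_j(\xi_j-\xi_j')|>x\{\sum_j(\xi_j-\xi_j')^2\}^{1/2}$. By Hoeffding's inequality for random signs, the last event has probability at most $2e^{-x^2/2}$.

By \eqref{eq:maurer}, $\Xi\ge(1-a)m\sigma^2$ except with probability $e^{-a^2m/(2\kappa)}$. Take $x=aT/7$. Outside the two exceptional events, $|\Sigma|\le aT\sqrt\Xi$, and so $(m-1)\hat\sigma^2=\Xi-\Sigma^2/m\ge(1-a^2)\Xi$. Therefore
$$
\hat\sigma\ge(1-a)\sigma,\qquad\sqrt m\,|\bar P_{k,i}-Q_{k,i}|\le\sqrt2\,aT\hat\sigma .
$$
These bounds are trivial when $\sigma=0$. Applying them to both populations gives, for all $b$,
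$$
|\hat t_i(b)-\phi(b)\sqrt m\,z_i(b)|\le2aT,\qquad
\phi(b)=\Big(\frac{\sigma_{1,i}^2+b^2\sigma_{2,i}^2}{\hat\sigma_{1,i}^2+b^2\hat\sigma_{2,i}^2}\Big)^{1/2}\le\frac1{1-a}.
$$
The first claim follows from $(1-3a)/(1-a)\le1-2a$.

By Chebyshev's inequality, $\Xi\le(1+a)m\sigma^2$ in both populations, except with probability $2\kappa/(a^2m)$. Then $\hat\sigma\le(1+a)\sigma$, so $\phi(b)\ge1/(1+a)$. The second claim follows from $(1+4a)/(1+a)>1+2a$.
\end{proof}

\end{document}
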